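# Global Convergence of Adam in Non-Monotone Games: An Energy Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is the usual optimizer for adversarial training, but existing theory gives little reason to prefer it to methods designed for games. We prove that simultaneous Adam, with a geometrically decaying step size and stabilizer, converges globally and linearly to a stationary point in interaction-dominated games. These games may be nonconvex-nonconcave, general-sum and multi-player. Let $\ell$ measure negative curvature, $\sigma$ the strength of the interaction, and $\kappa$ the condition number. In dimension $d$, the condition $\ell\le c_d\sigma$ suffices for every $\kappa$. So does $\ell\le d^{-O(k)}\kappa^{-1/k}\sigma$, for any integer $k\ge1$. In contrast, extragradient, optimistic gradient and every other fixed explicit linear scheme can diverge at all constant step sizes once $\ell$ exceeds a constant multiple of $\sigma/\kappa$. The proof shows that Adam's second-moment average dissipates a perturbed $\ell_1$ gradient norm, and that no trajectory can avoid this dissipation. For constant hyperparameters, we also determine the worst-case order of the long-run gradient norm. It increases with the second-order momentum.

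## 1. Introduction

Gradient descent-ascent (GDA) rotates around equilibria. The standard remedies are extragradient (Korpelevich, 1976) and optimism (Daskalakis et al., 2018). They damp the rotation only weakly, so a small amount of nonconvexity can defeat them (Hsieh et al., 2021). Practitioners mostly use Adam (Kingma & Ba, 2015), which contains neither remedy.

Feng, Ou and Wang (2026) studied Adam Descent-Ascent (Adam-DA) and reached two conclusions that point in different directions. Locally, Adam-DA behaves like a momentum method and is unstable even on bilinear games. Globally, an ODE argument and GAN experiments suggest that it regularizes the $\ell_1$ norm of the gradient when the interaction between the players dominates their individual curvature. They present the second conclusion as a thesis, without proof. This leaves a basic question:

*Is the implicit gradient regularization of Adam strong enough to solve interaction-dominated games, including games that extragradient and optimism cannot solve?*

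We show that it is. The effect is nonlinear, so it does not appear in the Jacobian at the equilibrium.

### 1.1 Summary of Contributions and Limitations

**Contributions on Global Convergence.** Theorem 4.2 gives linear last-iterate convergence of Adam-DA in non-monotone, interaction-dominated games. It allows any number of players and any first-order momentum $\beta\in(-1,1)$. The update rule, including bias correction, is unchanged. In each fixed dimension, the tolerated negative curvature is a constant fraction of the interaction strength, which is optimal up to the constant. Theorem 4.4 shows that every fixed explicit linear scheme tolerates a factor of order $\kappa$ less.

**Contributions on Implicit Gradient Regularization.** With a constant step size $h$ and second-order momentum $\rho$, Adam-DA captures initial points whose gradient norm is at most $\sigma h/(1-\rho)$. It then reduces the gradient norm to order $\ell h/(1-\rho)$, or to the level of the stabilizer if that is larger (Theorem 5.1). In fixed dimension this order is tight up to logarithms (Theorem 5.2). Hence the regularization is real, but the prediction that a larger $\rho$ lowers the gradient norm can fail in the long run.

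**Limitations.** We use exact gradients and prove convergence to first-order stationary points, which need not be local Nash equilibria. The constants are large, and we do not know the best dependence on the dimension. We need $\rho$ close to $1$ and $h$ small relative to $\sqrt\epsilon$, where $\epsilon$ is the stabilizer, so software defaults are not covered. The separation concerns fixed simultaneous schemes with a tuned constant step size. It is not a lower bound for all first-order algorithms.

### 1.2 Related Works

**Adam in Games.** The closest work is Feng et al. (2026). It builds on the analyses of implicit regularization by Rosca et al. (2021), Cattaneo et al. (2024) and Feng et al. (2025). Heusel et al. (2017) study local convergence under time-scale separation. Liu et al. (2020), Dou and Li (2021) and Barazandeh et al. (2021) analyze adaptive methods with an added optimistic or extragradient step, under Minty-type conditions. Hsieh et al. (2021) examine Adam numerically on nonconvex-nonconcave examples.

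**Non-Monotone Games.** Extragradient-type methods converge under the weak Minty condition $\langle F(z),z-z^*\rangle\ge-\nu\|F(z)\|^2$ when $\nu$ is small relative to $1/L$, where $L$ is the Lipschitz constant (Diakonikolas et al., 2021; Pethick et al., 2022). Gorbunov et al. (2023) give counterexamples, and Alacaoglu et al. (2024) reach $\nu<1/L$. In our setting $\nu=\ell/\sigma^2$, so that range is $\ell<\sigma/\kappa$. Under related dominance conditions, global convergence is known for the implicit proximal point method (Grimmer et al., 2023) and for methods that use second derivatives (Abernethy et al., 2021).

**ODEs and Energy Methods.** ODEs that keep Adam's second moment as a state variable appear in Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021). Pairing a learner's velocity with the change in its gradient is the passivity viewpoint of Fox and Shamma (2013). We also use an approximate form of the contraction property of monotone flows (Brezis, 1973) and a logarithmic summation bound from Défossez et al. (2022).

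## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|g\|_{1,\epsilon}=\sum_i\sqrt{g_i^2+\epsilon}$ for the perturbed $\ell_1$ norm. Products, quotients, roots and absolute values of vectors are taken coordinatewise.

**Games.** Each player controls a block of $z\in\mathbb R^d$, where $d\ge2$, and minimizes its own loss. The field $F(z)$ stacks the players' gradients with respect to their own blocks. For $\min_x\max_y f(x,y)$, it is $F=(\nabla_xf,-\nabla_yf)$. Let $Z^*=\{z:F(z)=0\}$. When $F$ is differentiable, $\mathcal S$ and $\mathcal A$ denote the symmetric and antisymmetric parts of its Jacobian.

**Adam in Games.** Fix $\beta\in(-1,1)$ and $\rho\in(0,1)$, and put $g_n=F(z_n)$. Adam-DA is the iteration

$$
m_n=\frac{1-\beta}{1-\beta^{n+1}}\sum_{j=0}^n\beta^jg_{n-j},\qquad
v_n=\frac{1-\rho}{1-\rho^{n+1}}\sum_{j=0}^n\rho^jg_{n-j}^2,\qquad
z_{n+1}=z_n-\frac{h\,m_n}{\sqrt{v_n+\epsilon}}.
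$$

We allow step-decay schedules. Let $T=50\lceil1/(1-\rho)\rceil$. *Stage $t$* consists of the steps $tT\le n<(t+1)T$ and uses $h=h_t$ and $\epsilon=\epsilon_t$. The averages $m_n$ and $v_n$ are never reset.

## 3. Continuous-Time Model

Call $\tau=h/(1-\rho)$ the *memory length*. It is roughly the distance a coordinate travels while $v_n$ forgets its past. Letting $h\to0$ with $\tau$ and $\beta$ fixed leads to

$$
\dot z=-F(z)/p,\qquad \tau\dot v=F(z)^2-v,\qquad p=\sqrt{v+\epsilon}. \tag{1}
$$

The ODE of Feng et al. (2026) describes short memory. We will need $\tau$ to be at least comparable to the distance from $Z^*$. Define the energy

$$
V(g,p)=\frac12\sum_{i=1}^d\left(\frac{g_i^2+\epsilon}{p_i}+p_i\right)\ \ge\ \|g\|_{1,\epsilon}.
$$

**Proposition 3.1.** *If $F$ is $C^1$, then along (1),*

$$
\frac{d}{dt}V(F(z),p)=-\langle\dot z,\mathcal S(z)\dot z\rangle-\tau\sum_i\frac{\dot p_i^2}{p_i}.
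$$

*Proof.* Differentiating in $g=F(z)$ gives $\langle g/p,\dot g\rangle=-\langle\dot z,\nabla F\,\dot z\rangle$. Differentiating in $p$ gives $\sum_i\dot p_i(p_i^2-g_i^2-\epsilon)/(2p_i^2)$. Finally, $g^2+\epsilon-p^2=2\tau p\dot p$. ∎

The interaction $\mathcal A$ does not appear, and every change in the preconditioner removes energy. A vector can rotate at constant norm, but a coordinate cannot change sign at constant absolute value. So rotation should cause dissipation.

The difficulty is that each coordinate of the gradient might resemble a square wave. Then $p$ would barely change. Lipschitz continuity limits how sharp the transitions can be, but using it directly loses a factor $\kappa$. The main work is to avoid this loss. The ODE serves only as a guide, and all the theorems below are proved for the discrete algorithm.

## 4. Global Convergence

### 4.1 Interaction-Dominated Games

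**Assumption 4.1.** The set $Z^*$ is nonempty, and there are $\ell\ge0$ and $0<\sigma\le L$ such that, for all $z,z'$,

1. $\|F(z)-F(z')\|\le L\|z-z'\|$;
2. $\langle F(z)-F(z'),z-z'\rangle\ge-\ell\|z-z'\|^2$;
3. $\|F(z)\|\ge\sigma\operatorname{dist}(z,Z^*)$.

We put $\kappa=L/\sigma$, and call the game interaction-dominated when $\ell/\sigma$ is small.

To see the reason for the name, suppose that $F$ is $C^1$, that $\|\mathcal S\|\le\ell$ everywhere, and that the singular values of $\mathcal A$ always lie in $[\sigma+\ell,L-\ell]$. Hadamard's theorem says that a $C^1$ map of $\mathbb R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism. Thus $F^{-1}$ exists and is $1/\sigma$-Lipschitz, and Assumption 4.1 holds. In a zero-sum game, these hypotheses say that $\nabla_{xy}f$ dominates $\nabla_x^2f$ and $\nabla_y^2f$, which is the regime considered by Feng et al. (2026). The assumption also allows large positive curvature and non-isolated equilibria.

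### 4.2 Global Convergence of Adam

The tolerated ratio $\ell/\sigma$ is expressed through

$$
\Theta_C(d,\kappa)=\max\Big\{2^{-Cd},\ \max_{k=1,2,\dots}d^{-Ck}\kappa^{-1/k}\Big\}.
$$

The first term does not depend on $\kappa$. For each fixed $k$, the second is polynomial in the dimension.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 4.1 holds, and that*

$$
0<\chi\le\Theta_C(d,\kappa),\qquad \ell\le\chi\sigma,\qquad 1-\rho\le\chi^3(1-|\beta|)^2/\kappa^2 .
$$

*Take any $z_0$ and any positive $G\ge2\|F(z_0)\|_1$. Run Adam-DA with*

$$
h_t=\frac{(1-\rho)G}{\sigma}(1-\chi)^t,\qquad \sqrt{\epsilon_t}=\chi G(1-\chi)^t .
$$

*Then $z_n$ converges to a point of $Z^*$, and*

$$
\|F(z_n)\|_1\le2G(1-\chi)^{\lfloor n/T\rfloor}\qquad\text{for all }n .
$$

For fixed $d$ and $\beta$, take $\chi=2^{-Cd}$ and the largest permitted value of $1-\rho$. Adam-DA then reaches gradient norm $\varepsilon$ in $O(\kappa^2\log(G/\varepsilon))$ steps whenever $\ell\le2^{-Cd}\sigma$. Some bound on $\ell/\sigma$ is necessary. The field $F(z)=-z$ has $\ell=\sigma$, and Adam-DA with $\beta\ge0$ moves away from its zero.

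If only the step size decays, the stabilizer sets the final accuracy. Below, $C_0$ is the absolute constant of Theorem 4.5.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds. Fix $\epsilon>0$ and a positive $G\ge\|F(z_0)\|_{1,\epsilon}$. Put $\Lambda=\max\{1,\log(G/\sqrt\epsilon)\}$ and $\chi=\Theta_{C_0}(d,\kappa)/\Lambda^2$. Suppose that*

$$
\ell\le\chi\sigma,\qquad\sqrt\epsilon\le\chi G,\qquad 1-\rho\le\chi(1-|\beta|)^2\epsilon/(\kappa G)^2 .
$$

*Let $G_t=\max\{G(1-\chi)^t,\sqrt\epsilon/\chi\}$ and $h_t=(1-\rho)G_t/\sigma$. Then $\|F(z_n)\|_1\le2G_t$ throughout stage $t$.*

### 4.3 Separation from Linear Schemes

An *explicit linear scheme* with step size $\alpha$ stores finitely many vectors. In each step it queries $F$ finitely many times. Each query point, and each new stored vector, is a fixed real linear combination of the stored vectors and of the values $\alpha F$ already computed in that step.

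On the scalar field $F(z)=\lambda z$, such a scheme multiplies its state by a matrix polynomial $M(\alpha\lambda)$. We call it *consistent* if, for some $c_0>0$, the matrix $M(\xi)$ has an eigenvalue $1-c_0\xi+O(|\xi|^2)$ as $\xi\to0$ in $\mathbb C$. Examples are GDA, positive and negative momentum, optimistic gradient, extragradient and explicit Runge–Kutta methods.

Let $A$ be any $2\times2$ matrix with singular values $1$ and $\kappa_0\ge1$. For $0<\ell\le1/2$, consider

$$
f(x,y)=x^\top Ay+\ell\sum_{i=1}^2\big(\psi(x_i)-\psi(y_i)\big),\qquad \psi(s)=2\log\cosh s-\frac{s^2}{2}. \tag{2}
$$

Since $|\psi''|\le1$, Assumption 4.1 holds with $\sigma=1-\ell$ and $L=\kappa_0+\ell$. The origin is the only stationary point. It is a strict local Nash equilibrium because $\psi''(0)=1$.

**Theorem 4.4.** *Consider the game (2).*

*(a) There is an absolute $\ell_0>0$ such that, for every $\ell\le\ell_0$, every $A$ and every initial point, Adam-DA tuned as in Theorem 4.2 converges linearly to the origin.*

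*(b) For each consistent explicit linear scheme there is a constant $c$ such that, if $\ell\kappa_0>c$, then at every step size $\alpha>0$ the scheme diverges exponentially from a nonempty open set of initial states.*

### 4.4 The Tracking Theorem

All our convergence results follow from one statement: the gradient norm stays below any slowly decreasing sequence of levels that is compatible with the hyperparameters.

**Theorem 4.5.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 4.1 holds. Let $K,\Lambda\ge1$ and $0<\chi\le\Theta_{C_0}(d,K)/\Lambda^2$. Let $(G_t)$, $(h_t)$ and $(\sqrt{\epsilon_t})$ be positive sequences whose successive ratios lie in $[1-\chi,1]$, and put $\tau_t=h_t/(1-\rho)$. Suppose that $\|F(z_0)\|_{1,\epsilon_0}\le G_0$ and that, for all $t$,*

- *(C1) $G_t\le\sigma\tau_t$ and $L\tau_t\le KG_t$;*
- *(C2) $\ell\tau_t\le\chi G_t$;*
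- *(C3) $e^{-\Lambda}G_t\le\sqrt{\epsilon_t}\le\chi G_t$;*
- *(C4) $L^2h_t\tau_t\le\chi(1-|\beta|)^2\epsilon_t$.*

*Then $\|F(z_n)\|_1\le2G_t$ and $\|z_{n+1}-z_n\|\le3h_t(G_t/\sqrt{\epsilon_t})^{1/2}$ throughout stage $t$.*

The proofs for this section are in Appendix A.

## 5. Implicit Gradient Regularization

We now hold all hyperparameters constant. Feng et al. (2026) measure regularization by

$$
\mathrm{AvgS}(n)=\frac1n\sum_{j=1}^n\|F(z_j)\|_1 ,
$$

and their thesis predicts that a larger $\rho$ makes it smaller. We ask:

*What determines the long-run value of $\mathrm{AvgS}$ in an interaction-dominated game?*

**Theorem 5.1.** *Suppose that Assumption 4.1 holds and that $h$ and $\epsilon$ are constant. Put $\tau=h/(1-\rho)$, $\Lambda=\max\{1,\log(\sigma\tau/\sqrt\epsilon)\}$ and $\chi=2^{-C_0d}/\Lambda^2$. If*

$$
\|F(z_0)\|_{1,\epsilon}\le\sigma\tau,\qquad\max\{\ell\tau,\sqrt\epsilon\}\le\chi\sigma\tau,\qquad L^2h\tau\le\chi(1-|\beta|)^2\epsilon,
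$$

*then $\limsup_n\|F(z_n)\|_1\le(2/\chi)\max\{\ell\tau,\sqrt\epsilon\}$.*

The constants $L$ and $\beta$ enter only through the restriction on $h$. The dependence on $\ell$, $h$ and $\rho$ is tight.

**Theorem 5.2.** *Let $f(x,y)=x^\top Ay-\frac\ell2\|x\|^2+\frac\ell2\|y\|^2$, where $A$ is square with least singular value $\sigma>0$. Assume the hypotheses of Theorem 5.1, and let $\beta=0$, $z_0\ne0$ and $\sqrt\epsilon\le\ell\tau$. Then*

$$
\chi\,\frac{\ell h}{1-\rho}\ \le\ \liminf_n\mathrm{AvgS}(n)\ \le\ \limsup_n\mathrm{AvgS}(n)\ \le\ \frac2\chi\,\frac{\ell h}{1-\rho}.
$$

**Corollary 5.3.** *There are zero-sum games with arbitrarily small $\ell/\sigma$ in which raising $\rho$, with everything else fixed, multiplies the long-run value of $\mathrm{AvgS}$ by an arbitrarily large factor.*

A larger $\rho$ therefore has two effects. It enlarges the set of initial points that Theorem 5.1 captures, which agrees with the spirit of the thesis. It also raises the level at which the gradient norm settles. The proofs are in Appendix B.

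## 6. Conclusions

Adam's coordinatewise second-moment average damps rotation in games. In a fixed dimension, the curvature that this damping overcomes does not shrink with the condition number. Adam-DA can therefore solve non-monotone games on which extragradient and optimism fail at every constant step size. Two natural next questions are whether $\ell\le\sigma/\mathrm{poly}(d)$ always suffices, and how the results change under minibatch noise.

## A. Additional Materials for Section 4

### A.1 Proof of Theorem 4.5

The proof has five steps.

- Step 1: The energy can increase only slightly during a stage.
- Step 2: If it fails to decrease enough, the gradient is close to a square wave, and some of its signs must change.
- Step 3: The length of the update, averaged over a sliding window, is almost nonincreasing.
- Step 4: A sharp sign change makes this averaged update short. By Step 3 it stays short, which forces sign changes on a much finer time scale.
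- Step 5: Repeating Step 4 gives a contradiction.

**Notation Statement.** The symbol $O(\cdot)$ hides absolute constants that do not depend on $C_0$. We choose $C_0$ last. Since $\Theta_{C_0}(d,K)\le d^{-C_0}$, this makes $\chi d\Lambda$ as small as needed. Put

$$
a=1-\rho,\qquad N=\lceil1/a\rceil,\qquad b=\frac1{1-|\beta|},\qquad a_n=\frac{a}{1-\rho^{n+1}} .
$$

Conditions (C1), (C3), (C4) and $\sigma\le L$ give $ab^2\le\chi^3$. Hence $a\le1/4$, $1\le aN\le2$ and $T=50N\ge2b$. Write

$$
p_n=\sqrt{v_n+\epsilon},\qquad u_n=m_n/p_n,\qquad\Delta_n=g_{n+1}-g_n,\qquad V_n=V(g_n,p_n),
$$

and let $\mu_t=3Lh_t(G_t/\sqrt{\epsilon_t})^{1/2}$. The ratio conditions imply $\mu_{t-1}\le2\mu_t$.

We use induction on $t$. The hypothesis is that $V_{tT}\le G_t$, and that $\|\Delta_n\|\le\mu_{t'}$ throughout each earlier stage $t'$. It holds for $t=0$ because $v_0=g_0^2$.

Fix $t$ and drop it from $h,\epsilon,\tau,\mu$. Dividing $F$ and all the square roots of stabilizers by $G_t$ does not change the iterates, so assume $G_t=1$. Then $L\tau\ge\sigma\tau\ge1$, $\ell h\le a\chi$ and $\sqrt\epsilon\le\chi$. With (C4), this gives

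$$
8b^2\mu\le\chi\sqrt\epsilon,\qquad b^2\mu^2\le9a\chi\sqrt\epsilon. \tag{3}
$$

For now, define $p$ and $V$ at step $(t+1)T$ using the current $\epsilon$. For $tT<n\le(t+1)T$,

$$
p_n^2=(1-a_n)p_{n-1}^2+a_n(g_n^2+\epsilon). \tag{4}
$$

#### Step 1: The energy inequality

Let $\omega_n=|p_{n+1}-p_n|/\sqrt{p_n}$ and $D_n=\|\omega_n\|^2/(2a_{n+1})$.

**Lemma A.1.** *Throughout the stage,*

$$
V_n\le2,\quad\|u_n\|\le3\epsilon^{-1/4},\quad\|\Delta_n\|\le\mu,\quad\|m_n-g_n\|\le8b^2\mu,\quad\|u_n-g_n/p_n\|\le\chi .
$$

*The sum of $\|u_n\|^2$ over the stage is $O(d\Lambda N)$. For $tT\le n\le n'\le(t+1)T$,*

$$
V_{n'}+\sum_{j=n}^{n'-1}D_j\le V_n+O(\chi d\Lambda). \tag{5}
$$

*Proof.* We use induction on $n$. Suppose that $V_n\le2$ and that the pointwise bounds hold at all earlier steps of the stage. Summation by parts gives

$$
m_n-g_n=-\sum_{j=1}^n\frac{\beta^j-\beta^{n+1}}{1-\beta^{n+1}}\,\Delta_{n-j}.
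$$

The $j$th coefficient is at most $2be^{-j/b}$ in absolute value, and $\|\Delta_{n-j}\|\le2^{1+j/T}\mu$. Since $T\ge2b$, we obtain $\|m_n-g_n\|\le8b^2\mu$. By (3), $\|u_n-g_n/p_n\|\le\chi$. Also $\|g_n/p_n\|^2\le2V_n/\sqrt\epsilon$. Thus $\|u_n\|\le3\epsilon^{-1/4}$ and $\|\Delta_n\|\le\mu$.

Next let $q_j=(1-\rho^{j+1})v_j+\epsilon$, with $q_{-1}=\epsilon$. For $j$ in the stage, $q_j\le p_j^2$ and $q_j=\rho q_{j-1}+a(g_j^2+\epsilon)$. Hence, coordinatewise,

$$
a\,\frac{g_j^2}{p_j^2}\le1-\frac{\rho q_{j-1}}{q_j}\le\log\frac{q_j}{\rho q_{j-1}} .
$$

We have $q_n\le16$ and $q_{tT-1}\ge\epsilon\ge e^{-2\Lambda}$. Telescoping gives $\sum_{j=tT}^n\|u_j\|^2=O(d\Lambda N)$.

Assumption 4.1(2) gives $\langle u_n,\Delta_n\rangle\le\ell h\|u_n\|^2$. Therefore

$$
\begin{aligned}
V(g_{n+1},p_n)-V_n
&=\langle g_n/p_n,\Delta_n\rangle+\tfrac12\langle\Delta_n/p_n,\Delta_n\rangle\\
&\le\ell h\|u_n\|^2+9b^2\mu^2/\sqrt\epsilon\ \le\ a\chi(\|u_n\|^2+81).
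\end{aligned}
$$

Now replace $p_n$ by $p_{n+1}$. In one coordinate, denote these by $p$ and $p'$. By (4), the energy changes by

$$
-\frac{(p'-p)^2}{2pp'}\left(\frac{p'+p}{a_{n+1}}-p\right)\le-\frac{(p'-p)^2}{2a_{n+1}p}.
$$

So $V_{n+1}+D_n\le V_n+a\chi(\|u_n\|^2+81)$. Summing proves (5) up to step $n+1$. It also gives $V_{n+1}\le1+O(\chi d\Lambda)\le2$, which closes the induction on $n$. ∎

Since $\|g_n\|_1\le V_n$, the lemma proves the conclusions of the theorem for this stage. Changing $\epsilon_t$ to $\epsilon_{t+1}$ multiplies $V$ by at most $(1-\chi)^{-1}$. To continue the induction on $t$, it therefore suffices to show that $V_{(t+1)T}\le(1-\chi)^2$.

**Suppose that this fails.** By (5), there is an absolute $C_1\ge1$ such that, with $\delta=C_1\chi d\Lambda$,

$$
|V_n-1|\le\delta\ \text{ throughout the stage},\qquad\sum_nD_n\le\delta. \tag{6}
$$

We derive a contradiction. Put $\gamma=\sqrt{d\Lambda\delta}$, and note that

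$$
\gamma=O\Big(d\sqrt{\Theta_{C_0}(d,K)}\Big). \tag{7}
$$

#### Step 2: Small dissipation forces a square wave

Let $I$ be the last $49N$ steps of the stage, and let $n_1$ be its first step. For $n\ge n_1$ we have $a\le a_n\le2a$. Thus (4) gives

$$
p_n\le(1-2a)^{-(n'-n)/2}\,p_{n'}=O(p_{n'})\qquad(n\le n'\text{ in }I). \tag{8}
$$

Fix the weights $w=p_{n_1}$. Let $s_n\in\{-1,1\}^d$ be the sign vector of $g_n$, with $\operatorname{sign}0=1$. Define the *defect*

$$
\eta_n=\sum_ip_{n,i}\,|u_{n,i}-s_{n,i}| .
$$

**Lemma A.2.** *We have $\sum_{n\in I}\|\omega_n\|^2\le4a\delta$ and $\sum_{n\in I}\eta_n=O(N\sqrt\delta)$. For each $n\in I$,*

$$
\|p_n-w\|_1=O(\sqrt\delta),\qquad\|p_n\|_1=1+O(\sqrt\delta),
$$

$$
\sum_ip_{n,i}u_{n,i}^2\le1+O(\sqrt\delta),\qquad\|g_n-ws_n\|_1\le\eta_n+O(\sqrt\delta).
$$

*Proof.* The bound on $\omega$ follows from (6), and it remains true if we include $n=n_1-1$. Since $\|p_n\|_1\le2V_n\le4$, Cauchy–Schwarz gives

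$$
\sum_{n\in I}\|p_n-p_{n-1}\|_1=O(\sqrt\delta).
$$

This proves the bound on $p_n-w$.

Put $e_n=(g_n^2+\epsilon-p_n^2)/p_n$. By (4),

$$
e_n=\frac{1-a_n}{a_n}\cdot\frac{p_n^2-p_{n-1}^2}{p_n}.
$$

Since $p_{n-1}\le2p_n$, we get $|e_n|\le3|p_n-p_{n-1}|/a$. Hence $\sum_I\|e_n\|_1=O(N\sqrt\delta)$.

Now $V_n-\|p_n\|_1=\frac12\sum_ie_{n,i}$. So $\|p_n\|_1=1+O(\sqrt\delta)$ at some step of $I$, and therefore at every step of $I$. It follows that

$$
\sum_i\frac{g_{n,i}^2}{p_{n,i}}\le2V_n-\|p_n\|_1\le1+O(\sqrt\delta).
$$

The corresponding bound for $u_n$ follows from $\|u_n-g_n/p_n\|\le\chi$.

Finally, $\big||g_n|-p_n\big|\le|e_n|+\sqrt\epsilon$ and $\|m_n-g_n\|_1\le4\chi$. Since $\eta_n=\|m_n-p_ns_n\|_1$ and $d\sqrt\epsilon\le\delta$, both claims involving $\eta_n$ follow. ∎

Fix $\lambda=O(\sqrt\delta)$ such that $\sum_I\eta_n\le\lambda N$. A *window* is a set of consecutive steps in $I$. It is *regular* if its mean defect is at most $\lambda$. For a window $J$, let $\phi_i(J)\in[0,1/2]$ be the frequency of the less common value of $s_{n,i}$ on $J$. Put

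$$
\Phi(J)=\sum_iw_i\phi_i(J).
$$

**Lemma A.3.** *The window $J_0$ formed by the first $40N$ steps of $I$ is regular, and $\Phi(J_0)\ge1/7$.*

*Proof.* Regularity is immediate. Let $z^*$ be a point of $Z^*$ nearest to $z_{n_1}$. Then $\|z_{n_1}-z^*\|\le2/\sigma\le2\tau$. Lemma A.1 gives $\|z_n-z^*\|=O(\tau\sqrt{d\Lambda})$ on $I$. By Assumption 4.1(2), $\langle g_n,z_n-z^*\rangle\ge-O(\delta\tau)$. Thus

$$
h\sum_{n_1\le j<n}\langle g_n,u_j\rangle=\langle g_n,z_{n_1}-z^*\rangle-\langle g_n,z_n-z^*\rangle\le5\tau .
$$

Put $R=40N$. The sum of $\langle g_n,u_j\rangle$ over pairs $j<n$ in $J_0$ is then at most $5R/a\le R^2/8$. By Lemma A.2 and (8),

$$
|\langle g_n,u_j\rangle-\langle ws_n,s_j\rangle|\le\big(\eta_n+O(\sqrt\delta)\big)\|u_j\|+O(\eta_j).
$$

These errors sum to $O(\gamma R^2)$. Hence

$$
\frac12\sum_iw_i\Big(R^2\big(1-2\phi_i(J_0)\big)^2-R\Big)\le\frac{R^2}8+O(\gamma R^2).
$$

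It follows that $\|w\|_1-4\Phi(J_0)\le1/3$. Since $\|w\|_1=1+O(\sqrt\delta)$, the claim holds. ∎

#### Step 3: Averaged updates cannot become much longer

In Steps 3 and 4, $\theta\in(0,1)$ is any number satisfying

$$
\gamma\le c_*\theta^2/d, \tag{9}
$$

where $c_*$ is a sufficiently small absolute constant. For a window of length $r$ starting at $n$, define

$$
\bar u_n=\frac1r\sum_{j=n}^{n+r-1}u_j,\qquad E_n=\sum_ip_{n,i}\bar u_{n,i}^2 .
$$

Define $\bar\omega_n$ by the same averaging.

**Lemma A.4.** *Let $r\ge\theta/\mu$. For any two windows of length $r$ starting at $n\le n'$, we have $E_{n'}\le E_n+O(\gamma)$.*

*Proof.* We have $\bar u_{j+1}-\bar u_j=(u_{j+r}-u_j)/r$ and

$$
p_j(u_{j+r}-u_j)=m_{j+r}-m_j-(p_{j+r}-p_j)u_{j+r}.
$$

Expanding gives

$$
\begin{aligned}
E_{j+1}-E_j={}&\frac2r\langle\bar u_j,m_{j+r}-m_j\rangle+\frac1{r^2}\big\langle p_j,(u_{j+r}-u_j)^2\big\rangle\\
&+\big\langle p_{j+1}-p_j,\bar u_{j+1}^2\big\rangle-\frac2r\big\langle\bar u_j,(p_{j+r}-p_j)u_{j+r}\big\rangle .
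\end{aligned}
$$

We sum each term over $n\le j<n'$. Sliding averages do not increase sums of squares, so

$$
\sum_j\|\bar u_j\|^2=O(d\Lambda N),\qquad\sum_j\|\bar\omega_j\|^2\le4a\delta .
$$

By (8) and Lemma A.2, we also have $\sqrt{p_{j,i}}\,|u_{j',i}|=O(1)$ whenever $j\le j'$ lie in $I$.

*First term.* Since $z_{j+r}-z_j=-hr\bar u_j$, Assumption 4.1(2) and Lemma A.1 bound this term by

$$
2\ell h\|\bar u_j\|^2+32b^2\mu\|\bar u_j\|/r .
$$

By (3) and $1/r\le\mu/\theta$, its sum is at most $O(\delta+\chi\sqrt{d\Lambda}/\theta)$.

*Second term.* This is $O(r^{-2})$. Its sum is $O(N\mu^2/\theta^2)=O(\chi/\theta^2)$.

*Last two terms.* These are $O(\|\omega_j\|\|\bar u_{j+1}\|+\|\bar\omega_j\|\|\bar u_j\|)$. By Cauchy–Schwarz, their sum is $O(\gamma)$.

Since $\chi d^2\Lambda^2\le\gamma^2$, condition (9) makes all these bounds $O(\gamma)$. ∎

#### Step 4: Sign changes force faster sign changes

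**Lemma A.5.** *Let $J$ be a regular window. Suppose that $w_i\ge\theta$ and $w_i\phi_i(J)\ge\theta/(12d)$. Then there is a positive integer $r$ with*

$$
\frac{c_2\theta^2N}{K^2d\Lambda}\le r\le\frac{80\lambda}{\theta}|J|, \tag{10}
$$

*where $c_2>0$ is absolute, such that every regular window $J'$ of length $r$ lying after $J$ satisfies $\Phi(J')\ge w_i/6$.*

*Proof.* **Finding a sharp sign change.** By Lemma A.2 and (9), $p_{n,i}\ge0.9w_i$ on $I$. Hence

$$
\sum_{n\in J}|u_{n,i}-s_{n,i}|\le2\lambda|J|/w_i .
$$

Call a subwindow of $J$ *bad* if the mean of $|u_{n,i}-s_{n,i}|$ on it exceeds $1/10$. Call a step of $J$ *clean* if it belongs to no bad subwindow. A minimal family of intervals with a given union covers each point at most twice. So the number of steps that are not clean is at most

$$
r_*:=40\lambda|J|/w_i .
$$

By (9), $r_*<\phi_i(J)|J|$, so both signs occur at clean steps.

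Choose two clean steps with opposite signs and no clean step between them. They span a window of length at most $r_*+2$. The sum of $s_{n,i}$ over this window is either zero or opposite in sign to one endpoint. In the second case, the partial sums starting from that endpoint pass through zero. In both cases we obtain a window $B$, of length $r\le r_*+2$, which contains a clean step and on which the two signs are equally frequent. In particular, $B$ is not bad.

**Bounding its length.** Each of the two sign classes in $B$ contains a step with $|u_{n,i}-s_{n,i}|\le1/5$. At these two steps, $g_{n,i}$ has opposite signs and absolute value at least $w_i/2$. By Lemma A.1,

$$
\theta\le\sum_{j\in B}\|\Delta_j\|\le\min\Big\{r\mu,\ O\big(Lh\sqrt{rd\Lambda N}\big)\Big\}.
$$

Since $Lh\le aK$, this proves the lower bound in (10). It also gives $r\ge\theta/\mu\ge4$. Hence $r\le2r_*$, which proves the upper bound.

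**The averaged update on $B$ is short.** Let $n$ be the first step of $B$. We have $ar=O(\gamma/\theta)$. By (8) and Lemma A.2,

$$
\frac1r\sum_{j\in B}\sum_lp_{n,l}u_{j,l}^2\le1+O(\gamma/\theta).
$$

The left side equals $E_n$ plus the sum over $l$ of $p_{n,l}$ times the variance of $u_{j,l}$ on $B$. In coordinate $i$, the mean of $|u_{j,i}|$ is at least $0.9$ and $|\bar u_{n,i}|\le0.1$. Its variance is therefore at least $0.8$, and

$$
E_n\le1-0.8w_i+O(\gamma/\theta).
$$

**Later windows must oscillate.** Let $n'$ be the first step of $J'$. Lemma A.4 gives the same upper bound for $E_{n'}$. On the other hand, $x^2\ge2|x|-1$ implies

$$
\bar u_{n',l}^2\ge1-4\phi_l(J')-\frac2r\sum_{j\in J'}|u_{j,l}-s_{j,l}| .
$$

Multiply by $p_{n',l}$ and sum over $l$. By regularity, (8) and Lemma A.2,

$$
E_{n'}\ge1-4\Phi(J')-O(\sqrt\delta).
$$

Comparing the two bounds and using (9), we get $4\Phi(J')\ge0.8w_i-O(\gamma/\theta)\ge2w_i/3$. ∎

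#### Step 5: Iteration

Start with $J_0$. Whenever Lemma A.5 applies to $J_j$, divide the steps after $J_j$ into consecutive windows of the resulting length $r$. Let $J_{j+1}$ be the first regular one.

This procedure does not run out of room. The skipped windows are disjoint and irregular, so their total length is at most $\sum_I\eta_n/\lambda\le N$. By (9) and (10), the window length decreases by a factor of at least $100$ in each round. The selected windows after $J_0$ therefore have total length at most $N$. All the windows examined lie in the first $43N$ steps of $I$.

There are two cases, according to which term attains the maximum in $\Theta_{C_0}(d,K)$.

**Case 1: $\Theta_{C_0}(d,K)=2^{-C_0d}$.** Summing a geometric series for each coordinate gives

$$
\sum_{j=1}^{12d}2^j\sum_{l:\,w_l<2^{-j}}w_l\le2d .
$$

So there is $\theta\in[2^{-12d},1/2]$ with $\sum_{l:\,w_l<\theta}w_l\le\theta/6$. By (7), this $\theta$ satisfies (9) when $C_0$ is large.

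Suppose that $\Phi(J_j)\ge\theta/6$, as Lemma A.3 guarantees for $j=0$. Coordinates with $w_l<\theta$ contribute at most $\theta/12$ to $\Phi(J_j)$. Hence some coordinate with $w_i\ge\theta$ has $w_i\phi_i(J_j)\ge\theta/(12d)$. Lemma A.5 applies and gives $\Phi(J_{j+1})\ge\theta/6$. The procedure thus continues forever. This is impossible, because the lengths $|J_j|$ are strictly decreasing positive integers.

**Case 2: $\Theta_{C_0}(d,K)=d^{-C_0k}K^{-1/k}$ for some $k\ge1$.** Take $\theta=(7d)^{-4k}\ge d^{-16k}$. Again, (7) implies (9) when $C_0$ is large.

In each round, choose $i$ to maximize $w_i\phi_i(J_j)$. Whenever Lemma A.5 applies, it gives $\Phi(J_{j+1})\ge\Phi(J_j)/(6d)$. By induction, the chosen coordinate satisfies

$$
w_i\phi_i(J_j)\ge(7d)^{-j-1}\ge\theta\qquad(0\le j<4k).
$$

So the lemma applies for $4k$ rounds. Now

$$
\lambda^2=O(\chi d\Lambda)=O\big(d^{1-C_0k}K^{-1/k}/\Lambda\big).
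$$

Substituting into (10) gives

$$
\frac{c_2\theta^2}{K^2d\Lambda}\le\frac{|J_{4k}|}{N}\le40\left(\frac{80\lambda}{\theta}\right)^{4k}\le\frac{40}{K^2\Lambda}\Big(O\big(d^{1-C_0k}\theta^{-2}\big)\Big)^{2k}.
$$

For a sufficiently large absolute $C_0$, this is false for all $d\ge2$ and $k\ge1$.

Both cases give a contradiction. Hence $V_{(t+1)T}\le(1-\chi)^2$, which completes the induction and proves Theorem 4.5. ∎

### A.2 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Apply Theorem 4.5 with $G_t=G(1-\chi)^t$, $K=\kappa$ and $\Lambda=\log(1/\chi)$. If $C\ge4C_0$ is large enough, then

$$
\chi\Lambda^2\le\sqrt\chi\le\sqrt{\Theta_C(d,\kappa)}\le\Theta_{C_0}(d,\kappa).
$$

The last inequality compares the term with index $k$ to the term with index $2k$. Also,

$$
\|F(z_0)\|_{1,\epsilon_0}\le G/2+d\chi G\le G .
$$

Since $\tau_t=G_t/\sigma$, conditions (C1)–(C4) follow directly from the hypotheses. This proves the gradient bound. The step lengths are at most $3h_t/\sqrt\chi$ and are therefore summable. So $z_n$ converges, and its limit lies in $Z^*$. ∎

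*Proof of Theorem 4.3.* Apply Theorem 4.5 with the stated $G_t$, $h_t$, $\Lambda$ and $\chi$, and with $K=\kappa$. Again $\tau_t=G_t/\sigma$. Conditions (C1)–(C4) follow from the hypotheses and from $\sqrt\epsilon/\chi\le G_t\le G$. ∎

### A.3 Proof of Theorem 4.4

Part (a) follows from Theorem 4.2 with $d=4$, $\chi=2^{-4C}$ and $\ell_0=\chi/2$.

For (b), we use the classical fact that an explicit scheme has a bounded stability region. The coefficients of the characteristic polynomial of $M(\xi)$ are polynomials in $\xi$. By consistency, they are not all constant. They are uniformly bounded wherever $M(\xi)$ has spectral radius at most $1$. Hence there is $r_0$ such that the spectral radius exceeds $1$ whenever $|\xi|>r_0$.

The field of (2) is $F(z)=\mathcal Jz+2\ell\tanh z$, where $\mathcal J$ has eigenvalues $-\ell\pm\mathrm i$ and $-\ell\pm\mathrm i\kappa_0$.

- If $\alpha\kappa_0>r_0$, then $M(\alpha(-\ell+\mathrm i\kappa_0))$ has spectral radius greater than $1$.
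- Otherwise, $\alpha\le r_0/\kappa_0<r_0\ell/c$. By consistency, $M(\alpha(-\ell+\mathrm i))$ has an eigenvalue with real part $1+c_0\alpha\ell+O(\alpha^2)$. This exceeds $1$ when $c$ is large enough, depending only on the scheme.

In both cases, the scheme applied to $z\mapsto\mathcal Jz$ has an eigenvalue $\zeta$ with $|\zeta|>1$. Let $\varphi$ be a corresponding left eigenvector. Since $\tanh$ is bounded, the states $X_n$ of the scheme applied to $F$ satisfy

$$
|\varphi X_{n+1}|\ge|\zeta|\,|\varphi X_n|-H
$$

for a constant $H$ that does not depend on the state. They diverge exponentially whenever $|\varphi X_0|>H/(|\zeta|-1)$. ∎

## B. Additional Materials for Section 5

### B.1 Proof of Theorem 5.1

Let $G_\infty=\max\{\ell\tau,\sqrt\epsilon\}/\chi$. Apply Theorem 4.5 with

$$
G_t=\max\{\sigma\tau(1-\chi)^t,G_\infty\},\qquad K=L\tau/G_\infty .
$$

Its hypotheses hold because $\Theta_{C_0}(d,K)\ge2^{-C_0d}$ and $G_\infty\le G_t\le\sigma\tau$. ∎

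### B.2 Proof of Theorem 5.2

The upper bound follows from Theorem 5.1, which also shows that $g_n$, $p_n$ and $z_n$ are bounded.

For the lower bound, put $Q_n=\sum_ip_{n,i}z_{n,i}^2$ and $P_n=\max_ip_{n,i}$. In this game $\langle g_n,z_n\rangle=-\ell\|z_n\|^2$. Using $z_{n+1}=z_n-hg_n/p_n$ and (4),

$$
Q_{n+1}\ge\sqrt{1-a_{n+1}}\,\big(Q_n+2h\ell\|z_n\|^2\big)\ge\sqrt{1-a_{n+1}}\left(1+\frac{2h\ell}{P_n}\right)Q_n .
$$

Since $Q_0>0$, the sequence $Q_n$ is bounded, and $a_n\to a\le1/4$, we obtain

$$
\limsup_n\frac1n\sum_{j<n}\log\left(1+\frac{2h\ell}{P_j}\right)\le\frac12\log\frac1\rho\le\log(1+a).
$$

The function $P\mapsto\log(1+2h\ell/P)$ is convex and decreasing. Jensen's inequality gives

$$
\liminf_n\frac1n\sum_{j<n}P_j\ge2\ell\tau .
$$

Now $P_j^2\le\epsilon+\sum_iv_{j,i}$. Because the gradients are bounded, the running averages of $\sum_iv_{j,i}$ and of $\|g_j\|^2$ differ by $o(1)$. Hence

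$$
\liminf_n\frac1n\sum_{j<n}\|g_j\|^2\ge4\ell^2\tau^2-\epsilon\ge3\ell^2\tau^2 .
$$

Finally, Theorem 5.1 gives $\|g_j\|^2\le(2\ell\tau/\chi+o(1))\|g_j\|_1$. Therefore $\liminf_n\mathrm{AvgS}(n)\ge\frac32\chi\ell\tau$. ∎

### B.3 Proof of Corollary 5.3

In Theorem 5.2, take scalar players, $A=1$, $L=2$, $\sqrt\epsilon=\ell$ and $0<\|z_0\|\le1/10$. Compare $\rho=1-h$ with $\rho'=1-\ell h$. The memory lengths are $1$ and $1/\ell$.

In both cases, $\chi\ge c/\log^2(1/\ell)$ for an absolute $c>0$. All the hypotheses hold if we first take $\ell$ small and then take $h$ small. The long-run value of $\mathrm{AvgS}$ is $O(\ell\log^2(1/\ell))$ for $\rho$, and at least $c/\log^2(1/\ell)$ for $\rho'$. The ratio of the second to the first tends to infinity as $\ell\to0$. ∎
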